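\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plo}{\underline{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Limits of Moment Closure for Queues with Rechargeable Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuentes-Quezada and Pender staff the Erlang--S$^*$ queue, whose servers recharge after a service with probability $p$, by closing its moment equations with a Gaussian law. We show how far this method can be taken when charging is rare and slow. At the critical capacity, and in arbitrarily large systems, the closure can predict a delay probability arbitrarily close to one while the true value is arbitrarily close to zero. The same holds for skewness closures and nonnegative Gram--Charlier closures of any fixed order. We then ask what the stationary moment equations of order $d$ imply with no assumption on shape, and find two sharp exponents. Fix the ratios of the charging and abandonment rates to $p$, fix a fleet that exceeds the delivery load by at least two servers, and let $p\to0$. The equations determine the delay probability in the limit if $d\gg p^{-1/2}$, and they do not if $d\le p^{-\alpha}$ with $\alpha<1/2$. For large, nearly critical fleets that spend most of their time charging, order $\Theta(p^{-1/4})$ is necessary and sufficient to rule out that almost every customer waits.
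\end{abstract}

\section{Introduction}

A delivery drone cannot take a new order while its battery is charging. The operator of a fleet must therefore pay for drones on the ground as well as drones in the air, and must allow for random variation in both numbers. Warehouse robots and shared electric vehicles pose the same problem. Such machines may complete many short tasks between two long charges, so that their availability changes much more slowly than their workload.

Fuentes-Quezada and Pender \cite{FP} model these systems by the Erlang--S$^*$ queue. They derive fluid and diffusion limits for the number of customers $Q$ and the number of active servers $S$ away from the boundary $Q=S$. Near the boundary they close the first two moment equations with a bivariate normal law and staff from the resulting delay probability. The closure performs well in their experiments, and they note that accuracy over all parameters has not been established. This raises two questions. Does the closure have a uniform guarantee? If not, how many more moment equations are needed?

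Closures of higher order are well developed for the Erlang--A queue. Massey and Pender \cite{MP} represent the queue by a polynomial in a normal variable, and Pender \cite{Pe} uses a Gram--Charlier density. Engblom and Pender \cite{EP} bound the error of Poisson--Charlier projections in terms of a weighted Sobolev norm of the unknown distribution. Failures of closures for chemical reaction networks are studied by Schnoerr, Sanguinetti and Grima \cite{SSG}.

The moment equations can also be used without choosing a shape, by optimizing a performance measure over all of their solutions. This leads to the semidefinite bounds of Bertsimas and Natarajan \cite{BN} for queues and of Kuntz, Thomas, Stan and Barahona \cite{KTSB} for reaction networks. Closest in spirit to our lower bounds is the work of Henrion, Le Franc and Magron \cite{HLM}, who give a polynomial optimization problem whose required relaxation order diverges as a parameter tends to zero. We know of no earlier matching bounds on the order needed for a queue.

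The Erlang--S$^*$ queue is an $M/Ph/c+M$ queue in which a server is held for a service and a possible charge. The diffusion approximation of Braverman and Dai \cite{BD} therefore applies, with constants that depend on the rates. We use their generator form of Stein's method to prove an estimate that is uniform in $p$. The limit in that estimate is not a new formula. It is the Erlang--A delay function of Garnett, Mandelbaum and Reiman \cite{GMR}, and it arises through the rescaling of the waiting line that Whitt \cite{Wh} used for service times that are either zero or exponential.

The obstruction that we find comes from a difference of scales. When charges are rare and customers are patient, a shortage of active servers lasts for a time of order $1/p$ and builds a queue of order $1/p$. These episodes dominate the moments of $Q$. Whether a customer waits at all is decided at queue lengths that do not grow as $p\to0$. Polynomials of low degree cannot resolve both scales, and we determine the degree at which they begin to do so.

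\subsection{Contributions of the Paper}
\begin{enumerate}
\item A bound on the true delay probability near the critical capacity when charging dominates service, uniform in $p\le1/4$ (Theorem~\ref{thm:true}).
\item Examples in which the Gaussian closure, or any closure satisfying an anti-concentration condition, has error arbitrarily close to one and overstaffs by an arbitrarily large multiple of the square-root margin (Theorems~\ref{thm:closure} and~\ref{thm:staff}).
\item The sharp exponent $1/2$ for the order at which the moment equations of a fixed fleet, with at least two servers above the delivery load, determine its delay probability as $p\to0$ (Theorem~\ref{thm:half}).
\item The sharp order $p^{-1/4}$ at which these equations first give a useful delay guarantee, for large nearly critical fleets dominated by charging (Theorem~\ref{thm:quarter}).
\end{enumerate}

\subsection{Organization of the Paper}
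Section~\ref{sec:model} recalls the model and its moment equations. Section~\ref{sec:boundary} compares the true delay probability with its closure approximations, and Section~\ref{sec:staff} draws the consequence for staffing. Section~\ref{sec:order} treats equations of arbitrary order. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

\section{The Erlang--S$^*$ model}\label{sec:model}

\subsection{Model construction}
There are $c$ servers and Poisson arrivals of rate $\lambda$. Service times are exponential, and we choose the time unit so that their rate is $\mu=1$. Each waiting customer abandons at rate $\theta>0$. A server that finishes a service starts a charge with probability $p\in(0,1]$, and each charge ends at rate $\gamma>0$. Write
\[
B=Q\wedge S,\qquad W=(Q-S)^+,\qquad I=(S-Q)^+,\qquad R=c-S
\]
for the numbers of busy servers, waiting customers, idle servers and charging servers. The same letters denote the corresponding functions of the state $(q,s)$.

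We parametrize the rates by
\[
\gamma=gp,\qquad \theta=h\gamma .
\]
The delivery load is $\lambda$ and the charging load is $M=\lambda p/\gamma=\lambda/g$. The critical capacity and the standardized margin are
\[
c^*=\lambda+M,\qquad \beta=\frac{c-c^*}{\sqrt M}.
\]
We call $(\lambda,c,g,h)$ a \emph{fleet}. For a fixed fleet, lowering $p$ makes charges rarer and longer and customers more patient, but changes neither load.

The chain $(Q,S)$ is irreducible on $\mathbb Z_{\ge0}\times\{0,\dots,c\}$, and $Q$ is dominated by an $M/M/\infty$ queue with service rate $\theta\wedge1$. Hence there is a unique stationary law $\pi$, with full support and finite moments. The delay probability is $P=\pi(Q\ge S)$.

\subsection{Forward Equations}
For a function $f$ put $u_s(q)=f(q,s)-f(q-1,s)$. The generator is
\begin{align}
\cL f(q,s)={}&\lambda u_s(q+1)-(B+\theta W)u_s(q)\nonumber\\
&+pB\,[f(q-1,s-1)-f(q-1,s)]+\gamma R\,[f(q,s+1)-f(q,s)].\label{eq:gen}
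\end{align}
We call the terms on the second line the \emph{charging terms}. The stationary moment equations of order $d$ are
\begin{equation}\label{eq:mom}
\E[\cL f(Q,S)]=0\quad\text{for every polynomial $f$ of total degree at most $d$.}
\end{equation}
The equations of order one read
\begin{equation}\label{eq:first}
\lambda=\E B+\theta\,\E W,\qquad \gamma\,\E R=p\,\E B .
\end{equation}
The closure of \cite{FP} solves \eqref{eq:mom} with $d=2$ within the bivariate normal family.

Let $\cM_d$ be the set of probability laws on the state space that have a finite $d$th moment and satisfy \eqref{eq:mom}. These sets decrease in $d$ and contain $\pi$. Define
\[
\Plo_d=\inf_{\rho\in\cM_d}\rho(Q\ge S),\qquad \Pup_d=\sup_{\rho\in\cM_d}\rho(Q\ge S).
\]
Thus $\Pup_d$ is the best delay guarantee that follows from the equations of order $d$. No linear or semidefinite relaxation of these equations can certify a smaller value.

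\section{Delay near the boundary}\label{sec:boundary}

\subsection{The true delay probability}
Let $\varphi$, $\Phi$ and $\overline\Phi$ be the standard normal density, distribution function and tail. Let $\varpi$ be the probability density proportional to
$\exp\{-\beta x-(x^-)^2/2-h(x^+)^2/2\}$. The delay function of \cite{GMR} is
\[
G(\beta,h)=\int_0^\infty\varpi(x)\,dx
=\left[1+\sqrt h\,\frac{\varphi(\beta/\sqrt h)\,\Phi(\beta)}{\overline\Phi(\beta/\sqrt h)\,\varphi(\beta)}\right]^{-1}.
\]
We have $G(0,h)=1/(1+\sqrt h)$, and $G(\beta,h)\to0$ as $h\to\infty$, uniformly for bounded $\beta$.

\begin{theorem}[Delay when charging dominates]\label{thm:true}
Fix $h,\beta_0>0$. There is $C_0=C_0(h,\beta_0)$ such that, whenever $p\le1/4$, $g\le1$, $\lambda\ge1$ and $|\beta|\le\beta_0$,
\[
|P-G(\beta,h)|\le C_0\bigl(g^{1/3}+\lambda^{-1/2}\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:true}.\end{proof}

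\subsection{Gaussian and other moment closures}
Let $D=Q-S$. We call a family of integrable laws on $\mathbb R^2$ \emph{regular} if there is a function $\omega$, with $\omega(x)\to0$ as $x\downarrow0$, such that every member satisfies
\[
\Pr\bigl(|D|\le x\,\E|D|\bigr)\le\omega(x),\qquad x>0.
\]
A \emph{regular closure} is any procedure that returns a member of a fixed regular family satisfying \eqref{eq:first}. It may impose any further equations. There are two main examples.

\emph{Polynomial closures.} Carbery and Wright \cite[Theorem 8]{CW} prove that a polynomial $D$ of degree at most $k$ in a log-concave random vector, with $\E|D|>0$, satisfies $\Pr(|D|\le x\E|D|)\le Ckx^{1/k}$ for an absolute constant $C$. So the Gaussian closure is regular, and so are skewness closures of any fixed degree.

\emph{Nonnegative Gram--Charlier closures.} Here the law has a density $w\ge0$ with respect to a nondegenerate bivariate normal law $\nu$, and $w$ is a polynomial of degree at most $k$. After standardizing $\nu$, equivalence of norms gives $\|w\|_{L^2(\nu)}\le C_k$. By Cauchy--Schwarz, $\E|D|\le C_k\|D\|_{L^2(\nu)}\le2C_k\E_\nu|D|$, and $\Pr(A)\le C_k\nu(A)^{1/2}$ for every event $A$. Regularity follows from the normal case.

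\begin{theorem}[Predictions of a regular closure]\label{thm:closure}
Let $\tau=\theta(1+p/\gamma)=hp(1+g)$. For every $c\le c^*$, the delay probability $\widehat P$ predicted by a regular closure satisfies
\[
\widehat P\ge1-\sqrt\tau-\omega(\sqrt\tau).
\]
At $c=c^*$, every nondegenerate stationary solution of the Gaussian closure has $\widehat P=\Phi(a)$, where $a$ is the unique root of
\begin{equation}\label{eq:root}
\Psi(a)=\tau\,\Psi(-a),\qquad \Psi(a)=\varphi(a)-a\overline\Phi(a).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:first},
\[
\E D^-=c-\E R-\E B=c-(1+p/\gamma)(\lambda-\theta\E W)=c-c^*+\tau\,\E D^+ .
\]
If $c\le c^*$, Markov's inequality gives $\Pr(D<-\sqrt\tau\,\E|D|)\le\sqrt\tau$. The remaining negative values of $D$ have probability at most $\omega(\sqrt\tau)$. If $D$ is normal with mean $a\sigma$ and variance $\sigma^2$, then $\E D^-=\sigma\Psi(a)$ and $\E D^+=\sigma\Psi(-a)$. This gives \eqref{eq:root}, whose root is unique because $\Psi$ is strictly decreasing.
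\end{proof}

\begin{remark}
At $c=c^*$ the Gaussian closure depends only on $\tau$, which compares the mean time for which a customer holds a server with the mean patience. When charging dominates, the true delay probability depends on $h$, which compares the length of one charge with the mean patience. The two parameters differ by a factor of about $1/p$.
\end{remark}

\section{Staffing for Delay Targets}\label{sec:staff}

\begin{theorem}[No uniform guarantee]\label{thm:staff}
Fix a regular closure, $\epsilon\in(0,1/2)$ and $k>0$. There are $p,\gamma,\theta>0$ such that, for all sufficiently large $\lambda$,
\begin{align*}
P&<\epsilon&&\text{for every integer }c\in[c^*-k\sqrt{c^*},\,c^*],\\
\widehat P&>1-\epsilon&&\text{for every }c\le c^*.
\end{align*}
Consequently, for every delay target in $[\epsilon,1-\epsilon]$, any capacity that the closure approves exceeds the smallest feasible capacity by more than $k\sqrt{c^*}-1$.
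\end{theorem}
\begin{proof}
For $g\le1$ we have $c^*\le2M$, so the capacities in the first line have $|\beta|\le\beta_0:=\sqrt2\,k$. Choose $h$ so that $G(\beta,h)<\epsilon/3$ on this range. Next choose $g\le1$ with $C_0g^{1/3}<\epsilon/3$. Since $\tau\le2hp$, we can then choose $p\le1/4$ with $\sqrt\tau+\omega(\sqrt\tau)<\epsilon$. For large $\lambda$, Theorem~\ref{thm:true} gives the first line. Theorem~\ref{thm:closure} gives the second.
\end{proof}

For targets in $[\epsilon,1/2]$ the boundary-aware rule of \cite{FP} overstaffs in the same way. Below its boundary region it predicts a delay probability above $\Phi(2)$, and inside that region it uses the Gaussian closure.

\section{Moment equations of higher order}\label{sec:order}

A closure could escape Theorem~\ref{thm:staff} by using a more flexible family of laws, together with enough equations to select the right member. We now determine how many equations are enough.

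\subsection{The order needed for convergence}

\begin{theorem}[The exponent $1/2$]\label{thm:half}
Fix a fleet $(\lambda,c,g,h)$ with $c\ge\lambda+2$.

\noindent\textbf{(a)} There is a constant $C$, depending only on the fleet, such that for all small $p$ and all $d\ge1$,
\[
\Pup_d\ge P+\E_\pi\!\left[\frac QS;\ Q<S,\ S\ge\lambda+2\right]-Cpd^4 .
\]
\textbf{(b)} For every $\alpha\in(0,1/2)$ there is $\delta>0$ such that $\Pup_d\ge P+\delta$ for all small $p$ and all $d\le p^{-\alpha}$.

\noindent\textbf{(c)} If $p\to0$ and $d\sqrt p\to\infty$, then $\Pup_d-\Plo_d\to0$.
\end{theorem}
\begin{proof}
Parts (a) and (b) are proved in Appendix~\ref{app:lower}, and part (c) in Appendix~\ref{app:conv}.
\end{proof}

Part (a) has a simple reading. When $S\ge\lambda+2$, equations of order $o(p^{-1/4})$ allow a delay probability as large as the utilization of the active servers. This is the value for a single server, so at these orders the benefit of pooling cannot be certified.

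\subsection{The order needed for a useful guarantee}

The next theorem shows that the fourth power in part (a) is sharp.

\begin{theorem}[The exponent $1/4$]\label{thm:quarter}
Fix $h,\beta_0>0$. There is $C_0=C_0(h,\beta_0)$ with the following property. Take any fleet with $g\le1$, $\lambda\ge1$, $|\beta|\le\beta_0$ and $c\ge\lambda+2$, and put
\[
\eta=C_0\bigl(g^{1/3}+(g\lambda)^{-1/2}\bigr).
\]
There are $k_1,k_2>0$, depending only on the fleet, such that for all small $p$:

\noindent\textbf{(a)} if $d\le k_1p^{-1/4}$, then $\Pup_d\ge1-\eta$;

\noindent\textbf{(b)} if $d\ge k_2p^{-1/4}$, then $G(\beta,h)-\eta\le\Plo_d\le P\le\Pup_d\le G(\beta,h)+\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:quarter}.\end{proof}

For example, take $c=c^*$, and choose first $h$, then the integer $1/g$, and then the integer $\lambda$ large. Both $G(0,h)$ and $\eta$ are then as small as we wish, and almost no customer waits. Yet up to order $k_1p^{-1/4}$ the moment equations have an exact solution under which almost every customer waits. From order $k_2p^{-1/4}$ on, every solution has nearly the correct delay probability.

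\begin{remark}
Both exponents have a short explanation. On an interval of length about $1/p$, a bounded polynomial of degree $d$ can resolve a distance $\ell\approx1/(pd^2)$ from the endpoint. Resolving single states requires $\ell\lesssim1$, which gives $p^{-1/2}$. A useful guarantee needs only a quadratic test function cut off at distance $\ell$. That function has height $\ell^2$, and charging events occur at a rate of order $p$. They cause an error of order $p\ell^2$, which gives $p^{-1/4}$.
\end{remark}

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} evaluates the formulas of Theorems~\ref{thm:true} and~\ref{thm:closure} at $c=c^*$, in the limit $\lambda\to\infty$, $g\to0$. The entries are computed from those formulas and are not simulation results. The error is already large at ten services per charge. The boundary experiments plotted in \cite{FP} have $p=1/2$ and $g=2$, which lies outside this regime.

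\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$p$ & $\theta/\gamma$ & True delay probability & Gaussian closure\\
\midrule
0.1 & 1 & 0.50 & 0.82\\
0.01 & 1 & 0.50 & 0.96\\
0.01 & 9 & 0.25 & 0.83\\
0.001 & 81 & 0.10 & 0.84\\
\bottomrule
\end{tabular}
\caption{Limiting delay probabilities at the critical capacity.}\label{tab}
\end{table}

\section{Conclusion and extensions}\label{sec:concl}

No regular closure of the Erlang--S$^*$ moment equations has a worst-case delay error below one. Raising the order does eventually succeed, but for a fixed fleet the order must grow as a power of the number of services per charge. The power is $1/4$ for a useful guarantee in the regime of Theorem~\ref{thm:quarter}, and $1/2$ for convergence.

These lower bounds concern polynomial test functions. They do not apply to methods that use the balance equations of individual states. The proofs also suggest a cheaper repair: the inequality \eqref{eq:key} below, which polynomials deliver at order $p^{-1/4}$, follows at once from the piecewise quadratic test function $I(I-1)/2$.

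Two questions remain. Theorem~\ref{thm:staff} does not cover expansions whose densities may be negative. Also, the constants $C$, $\delta$, $k_1$ and $k_2$ of Section~\ref{sec:order} depend on the fleet, and we do not know the exponents when $\lambda\to\infty$ is taken before $p\to0$.

\appendix
\section{Proofs and Technical Details}\label{app}

Constants $C_0$ depend only on $(h,\beta_0)$. Constants $C$, and those implied by $O(\cdot)$, depend only on the fleet. Constants $C_j$ may also depend on the index $j\ge1$. None of them depends on $p$ or $d$. We write $\theta_0=hg$, so that $\theta=\theta_0p$.

\subsection{Proof of Theorem~\ref{thm:true}}\label{app:true}

Put $b=B-\lambda$ and $r=R-M$. Since $B+I+R=c$, we have $r=\beta\sqrt M-I-b$. Define
\[
X=\frac{pW-I}{\sqrt M},\qquad
\zeta=\frac{pQ-S+(1-p)\lambda}{\sqrt M}=X-\frac{(1-p)b}{\sqrt M}.
\]
Then $\{Q\ge S\}=\{X\ge0\}$, and $\zeta$ is affine in $(Q,S)$. We state the main estimate for a general solution of the moment equations, because it is needed again in Appendix~\ref{app:quarter}.

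\begin{lemma}\label{lem:stein}
Let $g\le1$, $\lambda\ge1$ and $|\beta|\le\beta_0$. There are Lipschitz functions $\psi_\pm\in C^2(\mathbb R)$, depending only on $(\beta,h,g)$, with the following property. If $\rho\in\cM_2$ and
\begin{equation}\label{eq:key}
\E_\rho[Ib]\ge-(9+\beta^2)\lambda,
\end{equation}
then $\E_\rho I\le C_0\sqrt M$ and
\[
|\rho(Q\ge S)-G(\beta,h)|+\rho(Q<S<\lambda+2)\le C_0\,\mathcal E,
\]
where $\mathcal E=g^{1/3}+\lambda^{-1/2}+\max_\pm|\E_\rho\cL\psi_\pm(\zeta)|/\gamma$.
\end{lemma}

\begin{proof}
\emph{Second moments.} Equations \eqref{eq:first} give $\E b=g\E r$ and $\E r=-hp\,\E W\le0$. Also $\cL r^2=2r(pb-\gamma r)+pB+\gamma R$. Taking expectations and dividing by $2\gamma M=2p\lambda$, we get
\[
\frac{\E r^2}{M}-\frac{\E[rb]}{\lambda}=\frac{\E R}{M}\le1 .
\]
Substituting $r=\beta\sqrt M-I-b$ in the second term gives
\[
\frac{\E r^2}{M}+\frac{\E b^2}{\lambda}\le1+\frac{\beta\,\E r}{\sqrt M}-\frac{\E[Ib]}{\lambda}
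\le10+\frac32\beta^2+\frac{\E r^2}{2M}.
\]
Hence $\E r^2\le C_0M$, $\E b^2\le C_0\lambda$, $\E X^+\le C_0$ and $\E I\le C_0\sqrt M$.

\emph{The generator.} The variable $\sqrt M\zeta$ jumps by $p$, $-p$, $1-p$ and $-1$ at the rates $\lambda$, $(1-p)B+\theta W$, $pB$ and $\gamma R$. Let $v(x)=-\beta+x^--hx^+=\varpi'(x)/\varpi(x)$. Summing over the four jumps, $\zeta$ has drift $\gamma(v(X)+b/\sqrt M)$ and infinitesimal second moment $\gamma(2+e)$, where
\[
e=\frac{(1-p)b}{\lambda}+\frac{phX^+}{\sqrt M}+\frac rM,\qquad \E|e|\le\frac{C_0}{\sqrt\lambda}.
\]
The jumps of $\zeta$ are at most $M^{-1/2}$, and $\E|X-\zeta|\le\E|b|/\sqrt M\le C_0\sqrt g$. Put $\delta=g^{1/3}$. Suppose that $|\psi'|,|\psi''|\le C_0$ and that $\psi''$ is $(C_0/\delta)$-Lipschitz. Taylor's formula then gives
\begin{equation}\label{eq:taylor}
\bigl|\E[\psi''(\zeta)+v(\zeta)\psi'(\zeta)]\bigr|
\le\frac{|\E\cL\psi(\zeta)|}{\gamma}+C_0\Bigl(\sqrt g+\frac1{\sqrt\lambda}+\frac1{\delta\sqrt M}\Bigr),
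\end{equation}
and $1/(\delta\sqrt M)\le\lambda^{-1/2}$.

\emph{Test functions.} Let $\chi_+$ rise linearly from $0$ to $1$ on $[-2\delta,-\delta]$ and be constant on either side. Let $\chi_-$ do the same on $[\delta,2\delta]$. Their means $\bar\chi_\pm$ under $\varpi$ are within $C_0\delta$ of $G(\beta,h)$. Define $\psi_\pm$ by $\psi_\pm(0)=0$ and
\[
\psi_\pm'(x)=\frac1{\varpi(x)}\int_{-\infty}^x(\chi_\pm-\bar\chi_\pm)\varpi,
\qquad\text{so that}\qquad\psi_\pm''+v\psi_\pm'=\chi_\pm-\bar\chi_\pm .
\]
On each of the half-lines $x\ge2$ and $x\le-2$, $\psi_\pm'$ is a bounded multiple of a shifted and rescaled Mills ratio $\overline\Phi(y)/\varphi(y)=\int_0^\infty \exp(-yt-t^2/2)\,dt$, with $y\ge-C_0$. There $\psi_\pm'$ and its first two derivatives are bounded by $C_0$. On $[-2,2]$ the integral formula bounds $\psi_\pm'$, and the differential equation gives the required bounds on $\psi_\pm''$. So \eqref{eq:taylor} applies, and
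\[
|\E\chi_\pm(\zeta)-G(\beta,h)|\le C_0\mathcal E .
\]
The event $\{2+2|b|>\delta\sqrt M\}$ has probability at most $C_0g/\delta^2=C_0\delta$. Off this event, $\chi_-(\zeta)\le\one\{X\ge0\}\le\chi_+(\zeta)$, which proves the bound for $\rho(Q\ge S)$. If $Q<S<\lambda+2$, then $W=0$ and $I<2-b$. Off the same event this forces $|\zeta|\le\delta$, and so $\chi_+(\zeta)-\chi_-(\zeta)=1$. This proves the remaining bound.
\end{proof}

To prove the theorem, take $\rho=\pi$, so that $\E\cL\psi_\pm(\zeta)=0$. For $f=I(I-1)/2$,
\begin{align*}
\cL f&=I\bigl((1-p)B+\gamma R\bigr)-\lambda(I-1)^+\\
&\le(1-p-\gamma)Ib+\gamma I(\beta\sqrt M-I)+\lambda
\le(1-p-\gamma)Ib+\lambda\bigl(1+p\beta^2/4\bigr).
\end{align*}
Since $\E_\pi\cL f=0$ and $1-p-\gamma\ge1/2$, inequality \eqref{eq:key} holds. Lemma~\ref{lem:stein} completes the proof.\qed

\subsection{Hitting times}

From now on the fleet is fixed, $c\ge\lambda+2$, and $p$ is small. In particular $\theta\le1$ and $pc\le1/2$. Let $T_y$ be the hitting time of a state $y$.

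\begin{lemma}\label{lem:hit}
There is $w_0>0$ such that the following holds with $N=\lfloor w_0/p\rfloor$ and $\mathcal K=\{(q,s):q\le N+1,\ s\ge\lambda+1\}$. For every $y\in\mathcal K$ and every state $(q,s)$,
\[
\E_{(q,s)}T_y\le C(1/p+q),\qquad \pi(y)\ge p/C .
\]
Moreover, for each fixed $j$ we have $\pi(q,c)\ge1/C_j$ for all $q\le j$ and all small $p$.
\end{lemma}

\begin{proof}
Generate the changes of $S$ by an independent Poisson clock of rate $\Lambda p$, where $\Lambda=(1+g)c$. At a ring, $S$ increases with probability $gR/\Lambda$, both $Q$ and $S$ decrease with probability $B/\Lambda$, and otherwise nothing happens. Between rings $Q$ follows the \emph{frozen chain}, with birth rate $\lambda$ and death rate $(1-p)B+\theta W$. If $s\ge\lambda+1$, this death rate is at least $\lambda+1/2$ for $q\ge s$. The frozen chain then reaches $0$ from $q$ in mean time at most $2q+C$.

Set $4w_0=\lambda(1-e^{-\theta_0})/\theta_0$ and let $y=(q',s')\in\mathcal K$. Start from any state with $pq\le4\lambda/\theta_0$ and consider four stages.
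\begin{enumerate}
\item Take $c$ intervals of length $1/p$. If an interval starts with $S=0$, require no ring in it. Otherwise require exactly one ring, after the first unit of time, and require that it lowers $S$. At that ring $B\ge1$ with probability at least $(1-e^{-\lambda})e^{-c}$, because it suffices to have an arrival and no service completion in the preceding unit of time. This stage ends with $S=0$.
\item Require no ring for a time $1/p$. Then $Q$ dominates a Poisson variable of mean $4w_0/p$, so $Q\ge3w_0/p$ with probability tending to one.
\item In the next $t_0/p$ units of time, where $t_0=w_0/(2c+6\theta_0w_0)$, require exactly $s'$ rings, each raising $S$. The number of downward jumps of $Q$ from levels at most $3w_0/p$ is dominated by a Poisson variable of mean $w_0/(2p)$. So, outside an event of vanishing probability, this stage ends with $2w_0/p\le Q\le C/p$. The upper bound comes from counting all arrivals so far.
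\item Require no ring for a time $t_1/p$, where the constant $t_1$ is so large that the frozen chain reaches $0$ within that time with probability at least $1/2$. On its way it visits $q'$.
\end{enumerate}
Each requirement has conditional probability bounded below, uniformly in $p$ and $y$. So there are constants $T$ and $\varepsilon>0$ such that $\Pr_{(q,s)}(T_y\le T/p)\ge\varepsilon$ whenever $pq\le4\lambda/\theta_0$.

Customers leave at a rate of at least $\theta Q$. After enlarging $T$, we therefore have $\E_{(q,s)}[pQ(T/p)]\le pq/2+\lambda/\theta_0$ for every state. Let $V(q)=1+\varepsilon\theta_0pq/(2\lambda)$. Treating the cases $pq\le4\lambda/\theta_0$ and $pq>4\lambda/\theta_0$ separately gives
\[
\E_{(q,s)}\bigl[V(Q(T/p));\,T_y>T/p\bigr]\le V(q)-\varepsilon/2 .
\]
Iterating, $\E_{(q,s)}T_y\le2TV(q)/(\varepsilon p)$, which is the first claim.

The probability $\pi(y)$ is the mean holding time at $y$ divided by the mean return time. On $\mathcal K$ the former is at least $1/C$ and the latter is at most $C/p$. This is the second claim.

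Finally let $y=(q,c)$ with $q\le j$, and let $T^\circ$ be the return time to $q$ of the frozen chain $Q^\circ$. Uniformly in small $p$, that chain has stationary mean at most $C$ and stationary mass at least $1/C_j$ at $q$. Hence $\E\int_0^{T^\circ}(1+Q^\circ)\,dt\le C_j$. Applying the first claim at the first ring, the true mean return time to $y$ is at most
\[
\E T^\circ+\Lambda p\,\E\int_0^{T^\circ}C(1/p+Q^\circ)\,dt\le C_j .\qedhere
\]
\end{proof}

\subsection{Lower bounds, proof of Theorem~\ref{thm:half}(a) and (b)}\label{app:lower}

\emph{Duality.} There is a polynomial $f$ of degree at most $d$ such that
\begin{equation}\label{eq:dual}
\Gamma(q,s):=\cL f(q,s)+\Pup_d-\one\{q\ge s\}\ge0\quad\text{at every state.}
\end{equation}
This is the usual duality for moment problems \cite{Is}, and we include the argument. Let $\mathbf F$ be the vector obtained by applying $\cL$ to the monomials of degree at most $d$. Let $\mathcal C$ be the convex set of its means under laws with a finite $d$th moment. If a linear functional is nonnegative on $\mathcal C$, the corresponding function $\cL f$ is nonnegative and has mean zero under $\pi$, so it vanishes. Thus $0$ lies in the relative interior of $\mathcal C$. The bounded concave function $z\mapsto\sup\{\rho(Q\ge S):\E_\rho\mathbf F=z\}$ therefore has a supergradient at $0$. Evaluating the supergradient inequality at point masses gives \eqref{eq:dual}.

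It follows that
\begin{equation}\label{eq:gap}
\Pup_d-P=\E_\pi\Gamma,\qquad \cL f\ge-1,\qquad \E_\pi|\cL f|\le2 .
\end{equation}

\emph{Polynomial inequalities.} Let $u$ have degree at most $d$, and let $H=\max_{[0,N]}|u|$. Markov's polynomial inequality states that $|u'|\le2d^2H/N$ on $[0,N]$. So $|u|\ge H/2$ on a subinterval of length $N/(4d^2)$. If $8d^2\le N$, this subinterval contains at least $N/(8d^2)$ positive integers. As in Ehlich and Zeller \cite{EZ}, we obtain
\begin{equation}\label{eq:grid}
H\le2\max_{q=1,\dots,N}|u(q)|,\qquad H\le\frac{16d^2}{N}\sum_{q=1}^N|u(q)| .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $f$ be as in \eqref{eq:dual} and $N$ as in Lemma~\ref{lem:hit}. Suppose that $8d^2\le N$ and $s\ge\lambda+2$. Then $|u_s^{(j)}|\le C_jd^2(pd^2)^j$ on $[0,N]$ for every $j\ge1$. Moreover there are numbers $A_s$ and $A_s'$ such that, for integers $0\le q\le N$,
\begin{equation}\label{eq:local}
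\cL f(q,s)=\lambda u_s(q+1)-Bu_s(q)+A_s+A_s'B+O(qpd^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $\cL f\ge-1$, Dynkin's formula gives $f(x)\le f(y)+\E_xT_y$ for states $x$ and $y$. To justify this, stop at $T_y\wedge t$ and let $t\to\infty$. The contribution of $\{T_y>t\}$ vanishes by Cauchy--Schwarz, because the moments of $Q(t)$ are bounded in $t$. By Lemma~\ref{lem:hit} we may subtract a constant from $f$ so that $|f|\le C/p$ on $\mathcal K$.

The charging terms in \eqref{eq:gen} are then bounded by $C$ for $q\le N$. For $s\le q\le N$ this gives
\[
s|u_s(q)|\le\lambda|u_s(q+1)|+|\cL f(q,s)|+C .
\]
By \eqref{eq:gap} and Lemma~\ref{lem:hit}, $\sum_{q\le N}|\cL f(q,s)|\le C/p$. Summing over $q$,
\[
(s-\lambda)\sum_{q=s}^N|u_s(q)|\le\lambda|u_s(N+1)|+C/p\le C/p .
\]
The terms with $1\le q<s$ are also at most $C/p$. The second bound in \eqref{eq:grid} gives $|u_s|\le Cd^2$ on $[0,N]$, and repeated use of Markov's polynomial inequality bounds the derivatives.

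For $s'\ge\lambda+1$, the first bound in \eqref{eq:grid} and Markov's polynomial inequality give $|p\,\partial_qf(\cdot,s')|\le Cpd^2$ on $[0,N]$. So replacing the first argument of $f$ by $0$ in the charging terms causes an error $O(qpd^2)$, and it turns those terms into $A_s+A_s'B$. The term $\theta Wu_s(q)$ is also $O(qpd^2)$.
\end{proof}

\emph{Proof of (a).} If $8d^2>N$, the claim is trivial for large $C$. Otherwise let $s\ge\lambda+2$. Lemma~\ref{lem:reg} gives $u_s(q)=u_s(0)+O(pd^4)$ for $q\le c+1$. By \eqref{eq:local}, $\cL f(\cdot,s)+\Pup_d$ is within $Cpd^4$ of an affine function on $\{0,\dots,s\}$. By \eqref{eq:dual} it is at least $0$ at $q=0$ and at least $1$ at $q=s$. Hence
\[
\Gamma(q,s)\ge q/s-Cpd^4,\qquad q<s .
\]
Use $\Gamma\ge0$ at all other states and apply \eqref{eq:gap}.\qed

\emph{Proof of (b).} It suffices to take $d=\lfloor p^{-\alpha}\rfloor$. Choose $j$ with $j(1-2\alpha)>2\alpha$, so that $d^2(pd^2)^j\to0$. By Lemma~\ref{lem:reg}, $u_c$ is within $o(1)$ of a polynomial of degree less than $j$ on $[0,c+j+1]$. Let $\mathcal V$ be the linear space of functions on $\{0,\dots,c+j\}$ of the form
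\[
\lambda u(q+1)-(q\wedge c)u(q)+A+A'(q\wedge c),\qquad\deg u<j .
\]
This space does not depend on $p$. By \eqref{eq:local}, $\cL f(\cdot,c)+\Pup_d$ is within $o(1)$ of $\mathcal V$.

Suppose that $\one\{q\ge c\}$ belonged to $\mathcal V$. Then $\lambda u(q+1)-cu(q)$ would be constant at $j+1$ points, and hence identically. Since $c\ne\lambda$, $u$ would be constant. The indicator would then be affine on $\{0,\dots,c\}$, which is false because $c\ge2$.

So the indicator has a positive distance $\delta_0$ from $\mathcal V$ in the maximum norm, and $\Gamma(q,c)\ge\delta_0-o(1)$ for some $q\le c+j$. The last claim of Lemma~\ref{lem:hit} and \eqref{eq:gap} finish the proof.\qed

\subsection{Localized polynomials}

For the upper bounds put $L=\lceil64\lambda/\theta\rceil$, and write $(q)_k=q(q-1)\cdots(q-k+1)$. Since $B+\theta W\ge\theta q$, we have $\cL(q)_k\le k\lambda(q)_{k-1}-k\theta(q)_k$. Every $\rho\in\cM_d$ therefore satisfies
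\begin{equation}\label{eq:fact}
\E_\rho(Q)_k\le(\lambda/\theta)^k,\qquad k\le d .
\end{equation}
As $q^k\le2^k(q)_k$ for $q\ge2k$, it follows that
\begin{equation}\label{eq:tail}
\E_\rho\bigl[(16Q/L)^k;\,Q\ge L\bigr]\le2^{-k},\qquad k\le d\wedge(L/2).
\end{equation}

\begin{lemma}\label{lem:loc}
Suppose that each $f(\cdot,s)$ is a polynomial of degree at most $k$ that is bounded by $H$ on $[L/2,L]$. If $k+c\le d$ and $2(k+1)\le L$, then every $\rho\in\cM_d$ satisfies $|\E_\rho[\cL f;\,Q<L]|\le CH2^{-k}$.
\end{lemma}
\begin{proof}
By interpolation in $s$, $f$ agrees on the state space with a polynomial of total degree at most $k+c$. So $\E_\rho\cL f=0$. By Chebyshev's extremal property, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^k$ at $y\ge1$. Thus $|f(x,s)|\le H(8x/L)^k$ for $x\ge L/2$. For $q\ge L$ the total jump rate is at most $Cq/L$, so $|\cL f|\le CH(16q/L)^{k+1}$. Now apply \eqref{eq:tail}.
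\end{proof}

We build test functions from the Fej\'er kernel
\[
K(x)=\Bigl(\frac{\sin nt}{n\sin t}\Bigr)^2,\qquad \sin^2t=\frac xL,
\]
which is a polynomial of degree $n-1$ in $x$. With $\ell=L/n^2$, it satisfies
\begin{equation}\label{eq:fejer}
K(0)=1,\qquad 0\le K(x)\le1\wedge(\ell/x),\qquad |K'(x)|\le2/\ell\qquad\text{on }[0,L].
\end{equation}
The last bound is Markov's polynomial inequality.

\subsection{Proof of Theorem~\ref{thm:quarter}}\label{app:quarter}

\emph{Part (a).} By Theorem~\ref{thm:half}(a),
\[
1-\Pup_d\le\pi(Q<S<\lambda+2)+\E_\pi I/\lambda+Cpd^4 .
\]
Lemma~\ref{lem:stein} applies to $\pi$, as shown in Appendix~\ref{app:true}. It bounds the first two terms by $C_0(g^{1/3}+(g\lambda)^{-1/2})$. Choose $k_1$ so that $Ck_1^4\le g^{1/3}$.

\emph{Part (b).} We first show that every $\rho\in\cM_d$ satisfies \eqref{eq:key}. Take $n=\lceil k_0p^{-1/4}\rceil$, with $k_0$ to be chosen, and put $k_2=4k_0$. Then $\ell\to\infty$ and $p\ell^2\le C/k_0^4$. Define $f(q,s)=\sum_{i=1}^qu_s(i)$, where
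\[
u_s(x)=\begin{cases}(x-s)K(x)^3,&s>\lambda,\\ -cK(x)^3,&s\le\lambda.\end{cases}
\]
Each $f(\cdot,s)$ is a polynomial of degree at most $3n$. By \eqref{eq:fejer}, $|f|\le C\ell^2$ at the integers of $[0,L]$. By \eqref{eq:grid}, with $L$ in place of $N$, the same bound holds on the whole interval. From \eqref{eq:fejer} we also get $x|u_s(x)|\le C\ell^2$ and $|u_s'(x)|\le7+6c/\ell$ on $[0,L]$. Thus \eqref{eq:gen} gives, for $q<L$,
\[
\cL f(q,s)=\lambda[u_s(q+1)-u_s(q)]-b\,u_s(q)+O(p\ell^2)
\le7\lambda-b\,u_s(q)+C(p\ell^2+1/\ell).
\]
We claim that $-b\,u_s(q)\le Ib\,K(q)^3$. There are three cases.
\begin{itemize}
\item If $s>\lambda$ and $q<s$, the two sides are equal.
\item If $s>\lambda$ and $q\ge s$, then $b>0$, $u_s(q)\ge0$ and $I=0$.
\item If $s\le\lambda$, then $b\le0$ and $I\le c$.
\end{itemize}
Also $Ib\,K(q)^3=Ib+O(1/\ell)$, because $I=0$ unless $q<c$. Lemma~\ref{lem:loc} with $k=3n$ now gives
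\[
\E_\rho[Ib]\ge-7\lambda-C/k_0^4-o(1)\qquad\text{as }p\to0,
\]
uniformly over $\rho\in\cM_d$, where $C$ does not depend on $k_0$. Choose $k_0$ with $C/k_0^4\le\lambda$. Then \eqref{eq:key} holds for small $p$.

It remains to bound the last term of $\mathcal E$ in Lemma~\ref{lem:stein}. The list of jumps of $\zeta$ shows that every $\psi\in C^1$ satisfies
\[
|\cL\psi(\zeta)|/\gamma\le C(1+pq)\max_{|y-\zeta|\le1}|\psi'(y)| .
\]
For $q<L$, the points $y$ lie in a compact interval that does not depend on $p$. Given $\varepsilon>0$, choose a polynomial $\Pi$ with $|\Pi'-\psi_+'|\le\varepsilon$ on this interval. For small $p$ we have $d\ge\deg\Pi$, and so $\E_\rho\cL\Pi(\zeta)=0$. Apply the last display to $\psi_+-\Pi$. The states with $q<L$ contribute at most $C\varepsilon$, and the others contribute $o(1)$ by \eqref{eq:tail}. The same argument applies to $\psi_-$. Hence $\E_\rho\cL\psi_\pm(\zeta)/\gamma\to0$ uniformly over $\cM_d$, and Lemma~\ref{lem:stein} gives the result.\qed

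\subsection{Convergence, proof of Theorem~\ref{thm:half}(c)}\label{app:conv}

Take any sequence $p\to0$ with $d\sqrt p\to\infty$, and any laws $\rho_p\in\cM_d$. By \eqref{eq:fact}, every subsequence has a further subsequence along which $\rho_p(q,s)\to\nu(q,s)$ at every state and the law of $(pQ,S)$ converges, with all moments, to a probability law $\sigma$ on $[0,\lambda/\theta_0]\times\{0,\dots,c\}$. Along it, $\rho_p(Q<S)\to\sum_{q<s}\nu(q,s)$. It suffices to show that the fleet determines this number.

\emph{Step 1: the fast scale.} Choose $n$ with $n\sqrt p\to\infty$ and $n=o(d\wedge L)$. Then $\ell\to0$. Fix a state $(j,s')$ and let
\[
f(q,s)=\binom qj K(q-j)^{j+1}\one\{s=s'\}.
\]
By \eqref{eq:fejer}, $f$ is within $(j+1)^j\ell$ of the indicator of $(j,s')$ at all states with $q\le L$, and it is bounded on $[L/2,L]$ uniformly in $p$. Jump rates are bounded for $q<L$. Lemma~\ref{lem:loc}, with $k=(j+1)n$, gives $\E_{\rho_p}\cL\one_{\{(j,s')\}}\to0$. So each $\nu(\cdot,s)$ satisfies the balance equations of the $M/M/s$ queue, and $\nu(q,s)=\nu(0,s)\lambda^q/q!$ for $q\le s$. The limit of $\rho_p(Q<S)$ is therefore determined by the numbers
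\[
\iota_s=\sum_{q<s}(s-q)\nu(q,s)=\lim\E_{\rho_p}[I;\,S=s].
\]

\emph{Step 2: the slow scale.} Apply \eqref{eq:mom} to $f(q,s)=F_s(pq)/p$, where $F_0,\dots,F_c$ are fixed polynomials. Writing $B=s-I$ and letting $p\to0$ gives
\begin{multline*}
\int\bigl[(\lambda-s-\theta_0w)F_s'+s(F_{s-1}-F_s)+g(c-s)(F_{s+1}-F_s)\bigr]\,d\sigma(w,s)\\
+\sum_s\iota_s\bigl[F_s'(0)-F_{s-1}(0)+F_s(0)\bigr]=0 .
\end{multline*}
By approximation this holds for all $F_s\in C^1$. Take $F_s(w)=\varepsilon(1-e^{-w/\varepsilon})$ for one value of $s$, take the other functions to be zero, and let $\varepsilon\to0$. This yields
\begin{equation}\label{eq:iota}
\iota_s=(s-\lambda)\,\sigma\{(0,s)\}.
\end{equation}
In particular $\sigma\{(0,s)\}=0$ for $s<\lambda$. Define $B^\circ(w,s)=s$ for $w>0$ and $B^\circ(0,s)=s\wedge\lambda$, and put $m=\lambda-B^\circ-\theta_0w$. The limiting equation becomes
\begin{equation}\label{eq:pdmp}
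\int\bigl[mF_s'+B^\circ(F_{s-1}-F_s)+g(c-s)(F_{s+1}-F_s)\bigr]\,d\sigma=0 .
\end{equation}
The integrand is the generator of a process in which $w$ follows $\dot w=m(w,s)$, while $s$ jumps down at rate $B^\circ$ and up at rate $g(c-s)$.

\emph{Step 3: uniqueness.} Let $J=B^\circ+g(c-s)$ be the total jump rate, which is bounded away from zero. Let $\sigma_s$ be the restriction of $\sigma$ to level $s$, and let
\[
\kappa_s=g(c-s+1)\sigma_{s-1}+B^\circ(\cdot,s+1)\sigma_{s+1}
\]
be the inflow to that level, with $\sigma_{-1}=\sigma_{c+1}=0$. Equation \eqref{eq:pdmp} says that $\int(JF-mF')\,d\sigma_s=\int F\,d\kappa_s$ for all $F\in C^1$. The same equation is satisfied by the occupation measure of the flow $\dot w=m$, started from $\kappa_s$ and killed at rate $J$. The difference $\xi$ of these two measures has compact support and satisfies $\int(JF-mF')\,d\xi=0$.

We show that $\xi=0$. On $(0,\infty)$ the rate $J$ is constant and $(m\xi)'=-J\xi$ in the sense of distributions. So on each subinterval where $m\ne0$, the measure $m\xi$ has a density proportional to $|m|^{J/\theta_0}$. On the unbounded subinterval this density vanishes, by compact support. If $s<\lambda$ there is also the subinterval $(0,(\lambda-s)/\theta_0)$. In that case, testing with $\varepsilon(1-e^{-w/\varepsilon})$ shows that $\xi\{0\}=0$. Testing with $e^{-w/\varepsilon}$ then shows that the density of $m\xi$ vanishes at $0+$, and hence on this whole subinterval. In every case $\xi$ is concentrated at the single point where $m=0$, and $F=1$ gives $\xi=0$.

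Thus $\kappa=(\kappa_s)$ determines $\sigma$, and $\kappa$ is a finite invariant measure for the chain of positions just after jumps. From every position this chain reaches $(0,c-1)$ with positive probability: the process can climb to level $c>\lambda$, stay there until $w=0$, and then jump. A chain with a point that is accessible from everywhere has at most one invariant probability law. So $\sigma$ is unique. By \eqref{eq:iota} and Step 1, $\rho_p(Q\ge S)$ has a limit that does not depend on the choice of the laws $\rho_p$. Hence $\Pup_d-\Plo_d\to0$.\qed

\end{document}
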